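# The cost of a weak instrument in cause-specific structural nested cumulative survival time models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Deng and Zhang (2026) used randomization as an instrument to estimate a time-varying treatment effect under competing risks at the root-$n$ rate. We determine how the attainable error depends on the strength of the instrument. We consider two-arm trials with a binary treatment, $K\ge2$ treatment intervals, no covariates and no loss to follow-up. The instrument has strength at least $\nu$ in every interval, and the treatment-free incidence and the total absolute effect are at most $\rho$, where $\nu,\rho\le1/4$. Above an explicit sample size, the minimax error for the cumulative effect and for the counterfactual cumulative incidence is, up to absolute constants, the Wald rate $\nu^{-1}\sqrt{\rho/n}$ multiplied by $\{1+\rho/((K-1)\nu)\}^{K-1}$. On fine grids this factor approaches $e^{\rho/\nu}$. We also find the factor under any bound $R\ge1/2$ on an identified reproduction number of estimation errors. It is bounded for $R<1$, of order $\min(K,1+\rho/\nu)$ for $R=1$, and, on fine grids, exponential in $\rho/\nu$ for $R>1$. For the cumulative effect, trials with an untreated control arm have exactly the critical rate. Finally, competing events can make the required sample size exponential even when treatment is fixed at baseline or one arm is fully treated, two settings that are stable without them.

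**Keywords:** Competing risks; G-estimation; Minimax lower bound; Renewal equation; Weak instrument.

## 1 Introduction

### 1.1 Randomization as an instrument for a time-varying treatment

In the Antibody Mediated Prevention (AMP) trials, participants were randomized once and then offered ten infusions of an antibody or placebo (Corey et al., 2021). Infection with an antibody-sensitive HIV-1 strain competed with infection with an insensitive one. To adjust for missed infusions, Li, Deng and Zhang (2026) introduced a cause-specific structural nested cumulative survival time model (cs-SNCSTM), with the baseline assignment as an instrumental variable (IV). They proved that a recursive estimator of the cumulative effect is consistent and asymptotically normal under regularity conditions. One of these keeps the denominator of the recursion, a measure of instrument strength, above a constant $\nu>0$.

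### 1.2 Instrument strength; propagation of error

Such a theorem does not say how large a trial must be. For a point treatment, the error of the Wald ratio is proportional to $1/(\nu\sqrt n)$, so an instrument becomes weak when $\nu$ is of order $n^{-1/2}$ (Staiger and Stock, 1997). For a time-varying treatment, each estimate enters the weights used at all later times, and errors can compound. The consistency proof of Li et al. controls this feedback by Gronwall's inequality, whose bounds are exponential. It leaves open whether exponential growth can occur in a causal model, and whether another estimator could avoid it.

The closest earlier work is that of Ying and Tchetgen Tchetgen (2023), who gave the recursive estimator without competing events. It builds on Robins (1994), Martinussen et al. (2017) and Seaman et al. (2020). Michiels et al. (2023) proposed a doubly robust estimator of a constant effect. Martinussen and Vansteelandt (2020) treated a point exposure under competing risks, on the cause-specific hazard scale. Ferman and Tecchio (2025) identified dynamic effects from a baseline instrument through a triangular system. Han et al. (2026) obtained minimax rates in nonparametric IV regression when weakness shrinks the eigenvalues by a common factor. We know of no minimax lower bound in terms of instrument strength for these survival models.

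### 1.3 A minimax rate with three regimes

We study two-arm trials with a binary treatment, no covariates and no loss to follow-up. This is a special case of the setting of Li et al., so our lower bounds also apply to theirs. Let $\rho$ bound the treatment-free incidence and the total absolute effect, with $\nu,\rho\le1/4$.

First, we determine the minimax error up to absolute constants, for every number of intervals $K$ and all sufficiently large $n$ (Theorem 3.1). On fine grids it exceeds the Wald rate by a factor of order $e^{\rho/\nu}$. Thus the exponential growth is real. An interval-wise version of the existing estimator attains the bound, so its worst-case error can be improved by at most a constant factor.

Second, we show that the growth is governed by a reproduction number, with a transition at one (Proposition 3.1). For the cumulative effect, an untreated control arm puts a trial at this transition, and the factor is $\min(K,1+\rho/\nu)$. On fine grids, exponential growth resumes once the treated fraction of the control arm exceeds order $\nu^2/\rho$ (Theorem 3.2).

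Third, we show that competing events create the instability in two designs that are otherwise free of it (Theorem 4.1). In one example nobody changes treatment, there are ten intervals, and the strength is at least $0.02$. A cumulative effect of $\log2$ then cannot be detected with 20% power at the 5% level, even with a million participants per arm.

The exponential growth of triangular inverses and Volterra resolvents is classical (Higham, 2002, Ch. 8; Brunner, 2017). So are the renewal equation (Feller, 1971, Ch. XI) and the two-point method (Tsybakov, 2009, Ch. 2). Our contribution is to bound the kernels that the causal model allows and to realize the extreme ones by nearly indistinguishable trials.

## 2 Models

### 2.1 The cause-specific SNCSTM

Fix $0=t_1<\dots<t_{K+1}=\tau$ and let $I_k=[t_k,t_{k+1})$. We observe $n$ independent, identically distributed participants in each of two independent arms $Z\in\{0,1\}$. For each we record the time $T$ and type of the first event, if it occurs before $\tau$, and the treatment $D_k\in\{0,1\}$ during $I_k$. As in Li et al., $D_k=0$ if $T<t_k$, whatever the type of the event. Write $\bar D_k=(D_1,\dots,D_k)$.

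Let $Y(t;\bar d)$ indicate that no type-1 event occurs before $t$ under the treatment path $\bar d$. The treatment-free cumulative incidence is $F(t)=1-\mathbb E\,Y(t;\bar0)$.

**Assumption 2.1** (cs-SNCSTM with a randomized instrument). The potential event processes do not depend on the assignment and are independent of $Z$. On $[0,t_{k+1})$, the observed process equals the potential process under any path that begins with $\bar D_k$. There is a continuous function $B$ with $B(0)=0$ such that, for all $k$ and $t\in[t_k,\tau]$,
$$
\mathbb E[Y(t;\bar D_k,\bar0)\mid\bar D_k,Z,T\ge t_k]
=e^{-D_k\{B(t\wedge t_{k+1})-B(t_k)\}}\,
\mathbb E[Y(t;\bar D_{k-1},\bar0)\mid\bar D_k,Z,T\ge t_k].\tag{2.1}
$$

The function $B$ is the cumulative effect $B_D$ of Li et al. Our targets are $B(\tau)$ and $F(\tau)$.

Let $\beta_k$ and $p_k$ be the increments of $B$ and $F$ over $I_k$. Let $Y_k$ indicate that no type-1 event is observed before $t_{k+1}$. The blipped-down risk indicator is
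$$
Q_k(b)=Y_k\exp\Big(\sum_{j\le k}D_jb_j\Big),\qquad Q_k=Q_k(\beta),\qquad Q_0=1 .
$$
Write $\mathbb E_z$ for expectation in arm $z$ and $\nabla=\mathbb E_1-\mathbb E_0$. Their sample versions are $\mathbb E_{n,z}$ and $\nabla_n$.

Integrating the IV moment equation of Li et al. gives $\nabla Q_k=0$ for every $k$. The equations $\nabla_nQ_k(\hat\beta)=0$ have the recursive solution
$$
e^{\hat\beta_k}=-\frac{\nabla_n[Y_k(1-D_k)Q_{k-1}(\hat\beta)]}{\nabla_n[Y_kD_kQ_{k-1}(\hat\beta)]}.\tag{2.2}
$$
We set $\hat\beta_k=0$ if the ratio is undefined or not positive. The estimators of the targets are $\hat B(\tau)=\sum_k\hat\beta_k$ and $\hat F(\tau)=1-\mathbb E_{n,0}Q_K(\hat\beta)$.

**Remark 2.1.** Li et al. update their estimator at every type-1 event. Suppose it is uniformly consistent, its denominators stay bounded away from zero, and there are no ties. Each update is then of order $1/n$, and cancels the change in the arm difference of blipped-down indicators up to order $n^{-2}$. Their estimator therefore solves our equations up to $O_P(1/n)$, and is first-order equivalent to (2.2) at the grid points.

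### 2.2 Instrument strength and the reproduction number

For $j<k$, define
$$
a_k=\nabla[Q_kD_k],\qquad m_{kj}=\nabla[(Q_{k-1}-Q_k)D_j].
$$
We call $a_k$ the *strength* of the instrument in $I_k$. It is four times the denominator in Proposition 4.1 of Li et al., evaluated at the end of $I_k$. A positive lower bound on the $a_k$ identifies $\beta$, and takes the place of their qualitative relevance assumption (see Remark A.1).

To first order, the errors $h=\hat\beta-\beta$ satisfy
$$
a_kh_k=\xi_k+\sum_{j<k}m_{kj}h_j,\qquad \xi_k=\nabla_n(Q_{k-1}-Q_k).\tag{2.3}
$$
An error in $\hat\beta_j$ distorts the weights of the participants treated in $I_j$. When they fail in a later interval, the distortion passes to the estimate for that interval. The largest total passed on by one unit of error is the *reproduction number*
$$
R(P)=\max_j\frac1{a_j}\sum_{k>j}|m_{kj}|,
$$
which is identified from the observed data. The causal model restricts these coefficients as follows.

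**Lemma 2.1.** *Under Assumption 2.1, for $z=0,1$ and all $j$ and $k$:*

*(a) $\mathbb E_zQ_k=1-F(t_{k+1})$;*

*(b) $|m_{kj}|\le p_k$ when $j<k$;*

*(c) $\sum_{k>j}|m_{kj}|\le a_j+2\min\{\mathbb E_0[Q_jD_j],\ \mathbb E_1[Q_j(1-D_j)]\}$.*

By (c), $R(P)\le1$ if nobody in arm 0 is treated. The same holds if everybody in arm 1 is treated and there are no competing events.

## 3 Minimax rates

### 3.1 The amplification factor

Lemma 2.1(b) suggests the following extremal problem. Given $x>0$ and $R\in(0,\infty]$, call a strictly lower triangular $K\times K$ matrix $M$ *admissible* if there are $q_2,\dots,q_K$ with
$$
0\le M_{kj}\le q_k\quad(j<k),\qquad \sum_kq_k\le x,\qquad \max_j\sum_kM_{kj}\le R .
$$
With $e_1$ the first coordinate vector, the *amplification factor* is
$$
A_K(R,x)=\max_{M\text{ admissible}}\ \sum_{r\ge0}\mathbf 1^\top M^re_1 .
$$
Let $U_R$ be the solution of the renewal equation $U_R(x)=1+\int_{(x-R)^+}^xU_R(y)\,dy$.

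**Proposition 3.1.** *Write $A=A_K(R,x)$. Then $1\le A\le U_R(x)\le e^x$, and $A\ge U_R(x)/3$ if $K\ge73(1+x)^2$. Moreover:*

*(a) If $R<1$, then $A\le1/(1-R)$.*

*(b) If $R=1$, then $\frac12\min(K,1+x)\le A\le2\min(K,1+x)$.*

*(c) If $1<R<\infty$ and $\zeta\in(0,1)$ solves $\zeta=1-e^{-R\zeta}$, then*
$$
\frac{e^{\zeta x}-1}{R-1}\le U_R(x)\le\frac{e^{\zeta(x+R)}-1}{R-1}.
$$

*(d) If $R=\infty$ and $K\ge2$, then $A=\{1+x/(K-1)\}^{K-1}$.*

The exponent $\zeta$ is the survival probability of a Poisson branching process with mean $R$.

### 3.2 Matching lower and upper bounds

Let $\mathcal P_K(\nu,\rho,R)$ be the class of laws that satisfy Assumption 2.1 and
$$
\min_ka_k\ge\nu,\qquad F(\tau)\le\rho,\qquad \sum_k|\beta_k|\le\rho,\qquad R(P)\le R .
$$
For a target $\theta$ and a class $\mathcal P$, define the minimax error
$$
\mathcal E_n(\theta,\mathcal P)=\inf\Big\{\varepsilon:\ \text{some estimator has }\sup_{P\in\mathcal P}P(|\hat\theta-\theta|>\varepsilon)\le0.05\Big\}.
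$$
Throughout, $c$ and $C$ are positive absolute constants, and
$$
x=\rho/\nu,\qquad \omega_n=\nu^{-1}\sqrt{\rho/n}.
$$

**Theorem 3.1** (Minimax rate). *Let $K\ge1$, $0<\nu,\rho\le1/4$ and $1/2\le R\le\infty$. Write $\mathcal P=\mathcal P_K(\nu,\rho,R)$ and $A=A_K(R,x)$, and let $\theta$ be $B(\tau)$ or $F(\tau)$.*

*(a) For every $n$,*
$$
\mathcal E_n(\theta,\mathcal P)\ge c\min\{A\omega_n,\ \rho/(1+x)^2\}.
$$

*(b) If $n\ge CK^8A^2/\nu^4$, the estimator based on (2.2) satisfies $|\hat\theta-\theta|\le CA\omega_n$ with probability at least $0.95$ under every $P\in\mathcal P$.*

*In particular, if $n\ge CK^8A^2/(\rho\nu^6)$, then*
$$
cA\omega_n\le\mathcal E_n(\theta,\mathcal P)\le CA\omega_n .
$$

For $K=1$ this is the Wald rate. For $R=\infty$, fixed $\rho$ and $K$ of order $\nu^{-2}$, the sample size needed for an error that is a small multiple of $\nu^2$ is $e^{2\rho/\nu}$, up to powers of $1/\nu$. The instrument can thus be too weak already when $\nu$ is of order $1/\log n$. The laws used in (a) have no competing events, so the theorem also holds in the model of Ying and Tchetgen Tchetgen (2023).

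### 3.3 Contamination of the control arm

Let $\mathcal C_K(\nu,\rho,\kappa)$ consist of the laws in $\mathcal P_K(\nu,\rho,\infty)$ with $\mathbb E_0[Q_kD_k]\le\kappa$ for all $k$. Up to a factor between $e^{-\rho}$ and $e^\rho$, this expectation is the fraction of arm 0 that is treated in $I_k$ and is still free of a type-1 event at its end.

**Theorem 3.2.** *Let $0<\nu,\rho\le1/4$, $0\le\kappa\le\nu$ and $n\ge CK^8A_K(1+2\kappa/\nu,x)^2/(\rho\nu^6)$. Write $\mathcal E_n=\mathcal E_n(B(\tau),\mathcal C_K(\nu,\rho,\kappa))$.*

*(a) If $\kappa=0$, then*
$$
c\min(K,1+x)\le\mathcal E_n/\omega_n\le C\min(K,1+x).
$$
*The same bounds hold over the subclass in which nobody in arm 0 is ever treated.*

*(b) If $K\ge73(1+x)^2$, then*
$$
c(1+x)\,e^{\kappa\rho/(8\nu^2)}\le\mathcal E_n/\omega_n\le C(1+x)\,e^{4\kappa\rho/\nu^2}.
$$

For fixed $\rho$ and a fine grid, one-sided noncompliance therefore gives an error of order $1/(\nu^2\sqrt n)$. Contamination much smaller than $\nu$ barely changes the first stage, yet it can make the error grow faster than every power of $1/\nu$.

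## 4 Competing events and constant effects

### 4.1 Two designs made unstable by competing events

Consider the following settings.

- **Fixed treatment.** Every participant keeps the baseline treatment until an event occurs.
- **One-sided crossover.** Everybody in arm 1 is treated until an event occurs. Everybody in arm 0 starts untreated, and some cross over permanently at $t_2$.

The second setting has the coding of the IV analysis of AMP by Li et al., where $D_k=1$ denotes placebo or a missed infusion.

Without competing events, both settings are stable. Under fixed treatment, $\nabla Q_K=0$ reduces to the single Wald equation
$$
\nabla[1-Y_K]=a_K\{1-e^{-B(\tau)}\}.\tag{4.1}
$$
Under one-sided crossover, $R(P)\le1$ by Lemma 2.1(c). A competing event, however, ends a participant's treatment while leaving that participant in the subdistribution risk set. It acts on the moment equations as a treatment switch.

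**Theorem 4.1.** *Let $K\ge2$, $0<\gamma<1$, and $\alpha,p>0$ with $\alpha+2Kp\le1$. Consider fixed treatment with $K$ intervals, or one-sided crossover with $K+1$ intervals. In either setting there are laws $P$ and $P'$ with competing events that satisfy Assumption 2.1 and have the following properties.*

*(a) Under $P'$, treatment affects nobody's type-1 event, so $B\equiv0$. Under $P$, the function $B$ is nondecreasing and $e^{-B(\tau)}=1-\gamma$.*

*(b) Under both laws, $\min_ka_k\ge(1-\gamma)\alpha$ and $F(\tau)\le Kp+\alpha$.*

*(c) Every test with level $0.05$ under $P'$ has power at most $0.05+\frac12(e^{n\chi}-1)^{1/2}$ under $P$, where*
$$
\chi=\frac{2\gamma^2\alpha^2}{p}\Big(1+\frac p\alpha\Big)^{-2(K-1)} .
$$

Take $\gamma=1/5$, a small $p=\alpha$, and $K=\lfloor1/(4\alpha)\rfloor-1$. Both laws then belong to the class of Theorem 3.1 with $\rho=1/4$, $\nu=4\alpha/5$ and $R=\infty$. Detecting the fixed effect $B(\tau)=\log(5/4)$ with power $1/2$ requires $n\ge c\,2^{1/(2\alpha)}$.

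For a numerical instance, take $K=10$, $p=\alpha=0.04$ and $\gamma=1/2$. Then $\chi=0.02\times2^{-18}$, and the power at $n=10^6$ is below $0.20$. With fixed treatment and no competing events, (4.1) shows that the same effect and strength force an intention-to-treat risk difference of at least $0.01$. At this sample size, that is more than 14 standard errors.

### 4.2 Averaging under a constant effect

Our lower bounds use effects that vary over time. When the effect is assumed constant, Ying and Tchetgen Tchetgen (2023) and Li et al. (Remark 3.1) estimate it by a weighted average of the increments of $\hat B$. On an equally spaced grid, the corresponding estimator of the common increment is $\sum_kW_k\hat\beta_k$. This average inherits the instability, and can be exponentially worse than using the first interval alone.

**Proposition 4.1.** *Let $K,\alpha,p$ be as in Theorem 4.1. There is a law satisfying Assumption 2.1, with $B\equiv0$, $a_k=\alpha$ and $F(\tau)=Kp$, under which the following holds. For any fixed positive weights $W_k$ summing to one, the asymptotic variance of $\sum_kW_k\hat\beta_k$ is at least*
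$$
\tfrac12\big(\min_kW_k\big)^2(1+p/\alpha)^{2(K-1)}
$$
*times that of $\hat\beta_1$.*

## 5 Discussion

The difficulty of IV estimation in the cs-SNCSTM depends on the ratio of incidence to instrument strength and on the reproduction number. The results are reassuring for prevention trials with rare events, such as AMP. With $\rho=0.05$ and $\nu=1/4$, the amplification factor is below $1.23$ whatever the pattern of adherence. The concern lies with common outcomes and small first stages. There, a plug-in estimate of $R(P)$ is a natural addition to the usual first-stage summary.

The choice of reference level also matters. If one arm is fully adherent, coding its treatment as $0$ guarantees $R(P)\le1$. Coding it as $1$ gives no such guarantee once there are competing events. The two codings then define different structural models, so the choice must also be scientifically defensible.

Our lower bounds are worst-case statements and use strong unmeasured confounding, which the IV framework is designed to allow. The upper bound is proved only without covariates and loss to follow-up. We have not optimized its sample size threshold, and below that threshold we do not claim that the two bounds match.

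---

# Supplemental Materials

## A Proofs

### A.1 Proof of Lemma 2.1

Let $\Gamma_k=\sum_{j\le k}D_j\beta_j$. For $t\ge t_{k+1}$ and any function $f$ of $\bar D_{k-1}$,
$$
\mathbb E_z[fe^{\Gamma_k}Y(t;\bar D_k,\bar0)]=\mathbb E_z[fe^{\Gamma_{k-1}}Y(t;\bar D_{k-1},\bar0)].\tag{A.1}
$$
On $\{T\ge t_k\}$ this follows from (2.1). On $\{T<t_k\}$ we have $D_k=0$, and the integrands coincide. Iterating (A.1) with $f=1$ and $t=t_{k+1}$, and using randomization, proves (a).

Since $Y(t;\cdot)$ is nonincreasing in $t$, (A.1) also gives $\mathbb E_z[f(Q_{k-1}-Q_k)]\ge0$ for $f\ge0$. Taking $f=D_j$ and $f=1-D_j$, and using (a), we get
$$
0\le\mathbb E_z[(Q_{k-1}-Q_k)D_j]\le p_k .
$$
This proves (b). Summed over $k>j$, the middle terms telescope to at most $\mathbb E_z[Q_jD_j]$. Hence
$$
\sum_{k>j}|m_{kj}|\le\mathbb E_1[Q_jD_j]+\mathbb E_0[Q_jD_j]=a_j+2\mathbb E_0[Q_jD_j].
$$
By (a), replacing $D_j$ with $1-D_j$ only changes the signs of $a_j$ and $m_{kj}$. The same argument then gives the other half of (c). ∎

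### A.2 Proof of Proposition 3.1

For admissible $M$, the quantity $\mathbf 1^\top M^re_1$ is a sum of products over chains $1<k_1<\dots<k_r\le K$. Therefore
$$
\mathbf 1^\top M^re_1\le\min\{R^r,\ x^r/r!\}.
$$
This proves (a). Put $r_0=6(1+x)$. For $r>r_0$ we have $x^r/r!\le(ex/r)^r\le2^{-r}$, so
$$
\sum_{r>r_0}x^r/r!\le1/64.\tag{A.2}
$$
For $R=\infty$, the best choice given $q$ is $M_{kj}=q_k$, which yields $\prod_k(1+q_k)$. This product is largest when all $q_k$ equal $x/(K-1)$, which proves (d).

**Step 1: $A\le U_R(x)$.** Iterating the renewal equation gives $U_R(x)=\sum_{r\ge0}\mathrm{vol}_r(x)$. Here $\mathrm{vol}_0=1$, and $\mathrm{vol}_r(x)\le x^r/r!$ is the volume of $\{y\in[0,R]^r:\sum_iy_i\le x\}$. In particular, $U_R$ is nondecreasing and $U_R(x)\le e^x$.

For admissible $M$, put $\psi_j=\sum_r\mathbf 1^\top M^re_j$, so that $\psi_j=1+\sum_{k>j}M_{kj}\psi_k$. Let $x_j=\sum_{k>j}q_k$. We show by backward induction that $\psi_j\le U_R(x_j)$, which is clear for $j=K$. Let $g$ equal $M_{kj}/q_k$ on $[x_k,x_{k-1})$ for each $k>j$. Then $0\le g\le1$ and $\int g\le R$, so
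$$
\psi_j\le1+\int_0^{x_j}g(y)U_R(y)\,dy\le1+\int_{(x_j-R)^+}^{x_j}U_R(y)\,dy=U_R(x_j).
$$

**Step 2: fine grids.** Let $L=K-1\ge2r_0^2$ and $q_k=x/L$. Let $M_{kj}$ be the length of the intersection of $[0,R]$ with $((k-j-1)x/L,\ (k-j)x/L]$. This matrix is admissible, and $\mathbf 1^\top M^re_1$ is the volume of
$$
\Big\{y\in[0,R]^r:\ \sum_i\lceil Ly_i/x\rceil\le L\Big\}.
$$
For $r\le r_0$, this set contains the set defining $\mathrm{vol}_r(x)$ scaled by $1-r/L$. Its volume is thus at least $(1-r^2/L)\,\mathrm{vol}_r(x)\ge\mathrm{vol}_r(x)/2$. By (A.2),
$$
A\ge\{U_R(x)-1/64\}/2\ge U_R(x)/3 .
$$

**Step 3: growth of $U_R$.** Suppose a continuous $f$ satisfies $f(y)=1+\int_{y-R}^yf$ for all $y\ge0$. If $f\ge0$ on $[-R,0]$, then $f(y)\ge1+\int_{(y-R)^+}^yf$, and iteration gives $f\ge U_R$. Likewise, $f\le0$ on $[-R,0]$ gives $f\le U_R$.

For $R>1$ we have $\int_0^Re^{-\zeta y}dy=1$, so $f(y)=(be^{\zeta y}-1)/(R-1)$ is such a function for every $b$. The choices $b=1$ and $b=e^{\zeta R}$ prove (c).

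For $R=1$, the function $f(y)=2y+2$ gives $A\le2(1+x)$. Also $A\le K$, because $M^K=0$. For the lower bound, set $M_{j+1,j}=1$ for $j\le\min(K-1,\lfloor x\rfloor)$ and all other entries to zero. This gives $A\ge\min(K,1+\lfloor x\rfloor)$, and (b) follows. ∎

### A.3 Proof of Theorem 3.1(b)

Fix $P\in\mathcal P$. Let $J$ be the lower triangular matrix with $J_{kk}=a_k$ and $J_{kj}=-m_{kj}$ for $j<k$.

**Step 1: a weighted norm.** Define $\phi_K=1$ and, going backward,
$$
\phi_j=1+\max\Big\{\sum_{k>j}g_k\phi_k:\ 0\le g_k\le p_k/\nu,\ \sum_{k>j}g_k\le R\Big\}.
$$
The feasible set grows as $j$ decreases, and the maximizers form the columns of an admissible matrix. Hence $A\ge\phi_1\ge\dots\ge\phi_K=1$. Put $\|y\|_\phi=\sum_k\phi_k|y_k|$.

Let $\tilde M_{kj}=m_{kj}/a_j$ for $j<k$, with zeros elsewhere. Then $J^{-1}=\mathrm{diag}(a)^{-1}\sum_{r<K}\tilde M^r$. Lemma 2.1(b) and $R(P)\le R$ give $\|\tilde My\|_\phi\le\|y\|_\phi-\|y\|_1$. Consequently
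$$
\|J^{-1}y\|_\phi\le\frac K\nu\|y\|_\phi,\qquad \|J^{-1}y\|_1\le\frac1\nu\|y\|_\phi,\tag{A.3}
$$
where the second bound follows by telescoping.

Let $v=\mathbf 1$ if $\theta=B(\tau)$, and let $v_j=\mathbb E_0[Q_KD_j]\in[0,1]$ if $\theta=F(\tau)$. By (A.3), every entry of $v^\top J^{-1}$ is at most $A/\nu$ in absolute value.

**Step 2: sampling error.** Let $S=\sum_k|Q_{k-1}-Q_k|$. Then $Q_k\le e^\rho<2$ and $S\le e^\rho(\rho+1-Y_K)$. Lemma 2.1(a) gives $\mathbb E_zY_K\ge e^{-\rho}(1-\rho)\ge1-2\rho$. Hence $\mathbb E_zS^2\le8\rho$.

The vector $\xi$ in (2.3) has mean zero, so
$$
\mathbb E\|\xi\|_2^2\le16\rho/n,\qquad \mathbb E(v^\top J^{-1}\xi)^2\le16A^2\omega_n^2 .
$$
Let $s_n$ be the largest error among the sample versions, at the true $\beta$, of the $a_k$, the $m_{kj}$ and the $\mathbb E_0[Q_KD_j]$. Summing their variances gives $\mathbb Es_n^2\le CK/n$. Also $|Q_K-1|\le S$. By Markov's inequality, there is an absolute $C_1$ such that, with probability at least $0.95$,
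$$
\|\xi\|_1\le C_1\sqrt{K\rho/n},\qquad s_n\le C_1\sqrt{K/n},
$$
$$
|v^\top J^{-1}\xi|\le C_1A\omega_n,\qquad |(\mathbb E_{n,0}-\mathbb E_0)Q_K|\le C_1\omega_n .
$$
We work on this event.

**Step 3: the nonlinear equations.** Take successive differences of the equations $\nabla_nQ_k(\beta+h)=0$. They become $Jh=\xi-\mathrm{rem}(h)$, where $\mathrm{rem}$ is continuous. Since $|e^y-1-y|\le y^2$ for $|y|\le1$, we have, for $\|h\|_1\le1$,
$$
|\mathrm{rem}_k(h)|\le(s_n+8\|h\|_1)\sum_{j\le k}|h_j|.
$$
Because $\phi$ is nonincreasing and at least one, it follows that
$$
\|\mathrm{rem}(h)\|_\phi\le K(s_n+8\|h\|_\phi)\|h\|_\phi.\tag{A.4}
$$

Put $\Delta=2C_1K^{3/2}A\omega_n$. Then $s_n+8\Delta\le17C_1K^{3/2}A/(\nu\sqrt n)$. For $n\ge(34C_1)^2K^8A^2/\nu^4$, this gives
$$
s_n+8\Delta\le\nu/(2K^{5/2}).\tag{A.5}
$$
By (A.3)–(A.5), both $J^{-1}\xi$ and $J^{-1}\mathrm{rem}(h)$ have $\phi$-norm at most $\Delta/2$ when $\|h\|_\phi\le\Delta$. Brouwer's theorem gives a fixed point $\hat h$ of $h\mapsto J^{-1}\{\xi-\mathrm{rem}(h)\}$ in this ball. Moreover,
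$$
\nabla_n[Q_k(\beta+\hat h)D_k]\ge\nu-s_n-8\Delta>0 .
$$
By induction on $k$, the ratios in (2.2) are therefore well defined, and $\hat\beta=\beta+\hat h$.

**Step 4: the targets.** By (A.3)–(A.5),
$$
\|J^{-1}\mathrm{rem}(\hat h)\|_1\le\Delta/(2K^{3/2})=C_1A\omega_n .
$$
Thus $|v^\top\hat h|\le2C_1A\omega_n$, which is the claim for $B(\tau)$. For $F(\tau)$, expanding $Q_K(\beta+\hat h)$ gives
$$
|\hat F(\tau)-F(\tau)|\le|(\mathbb E_{n,0}-\mathbb E_0)Q_K|+|v^\top\hat h|+(s_n+2\Delta)\Delta\le4C_1A\omega_n .\qquad∎
$$

### A.4 Constructing nearly indistinguishable trials

A *design* is a pair $\mu=(\mu_0,\mu_1)$ of laws for a planned path $\bar d\in\{0,1\}^K$ and a baseline failure time $T^\circ\in[0,\tau)\cup\{\infty\}$. We require $T^\circ$ to have the same marginal law under both. Write $\mu_z[\cdot]$ for expectation and $\nabla_\mu=\mu_1-\mu_0$.

Given a design and a continuous nondecreasing $B$ with $B(0)=0$, define a law $P(\mu,B)$ as follows.

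1. Draw $(\bar d^0,\bar d^1,T^\circ)$, independently of $Z$, with $(\bar d^z,T^\circ)\sim\mu_z$.
2. Draw *clocks* $X_k\in I_k\cup\{\infty\}$, independently of each other and of everything else, with $\Pr(X_k\ge t)=e^{-\{B(t\wedge t_{k+1})-B(t_k)\}}$ for $t\ge t_k$.
3. Under a path $\bar d$, let the type-1 event occur at $T^\circ\wedge\min\{X_k:d_k=1\}$.
4. Let a participant in arm $z$ follow $\bar d^z$ until an event occurs.

This is an additive hazards model with an unmeasured confounder, of the kind simulated by Ying and Tchetgen Tchetgen (2023).

**Lemma A.1.** *The law $P(\mu,B)$ satisfies Assumption 2.1 with cumulative effect $B$, and*
$$
F(t)=\mu_z(T^\circ<t),\qquad a_k=\nabla_\mu[\mathbf 1\{T^\circ\ge t_{k+1}\}d_k],\qquad m_{kj}=\nabla_\mu[\mathbf 1\{T^\circ\in I_k\}d_j].
$$

*Proof.* On $\{T\ge t_k\}$,
$$
Y(t;\bar D_k,\bar0)=Y(t;\bar D_{k-1},\bar0)\,\mathbf 1\{D_k=0\text{ or }X_k\ge t\}.\tag{A.6}
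$$
The clock $X_k$ is independent of $(Z,\bar D_k,\mathbf 1\{T\ge t_k\},Y(t;\bar D_{k-1},\bar0))$, so (2.1) holds. The rest of Assumption 2.1 holds by construction. Integrating out the clocks gives $\mathbb E_z[Q_kf(\bar D_k)]=\mu_z[\mathbf 1\{T^\circ\ge t_{k+1}\}f(\bar d_k)]$ for every $f$, and the formulas follow. ∎

The next construction reinterprets a part $H$ of the causal effect as confounding. Let $H$ be continuous and nondecreasing with $H(0)=0$. Let $d(s)=d_k$ for $s\in I_k$, and put
$$
\Lambda(t)=\int_0^td(s)\,dH(s),\qquad \Phi(t)=\nabla_\mu[\mathbf 1\{T^\circ>t\}(1-e^{-\Lambda(t)})].
$$
Thus $\Phi$ is the difference in incidence between the arms that $H$ produces. Suppose that $\Phi$ increases continuously from $0$ to $\epsilon$ on $[0,t_2]$ and equals $\epsilon$ afterwards. Suppose also that $\mu_0(\bar d=\bar0,T^\circ=\infty)\ge\epsilon$. Form the *twin* $\mu'$ in two steps.

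1. In both arms, replace $T^\circ$ by $T^\circ\wedge\min\{X_k:d_k=1\}$, using independent clocks for $H$.
2. In arm 0, remove mass $\epsilon$ from $(\bar0,\infty)$. Give it a fixed path and a baseline failure time in $I_1$ with subdistribution function $\Phi$.

**Lemma A.2.** *The pair $\mu'$ is a design. Let $B_*$ be continuous and nondecreasing with $B_*(0)=0$. Then $P(\mu,B_*+H)$ and $P(\mu',B_*)$ give the same law to the data in arm 1. In arm 0 they differ only through the moved mass.*

*Proof.* After the first step, the distribution functions of the baseline time in the two arms differ by $\Phi$. The second step removes this difference. The minimum of independent clocks for $H$ and $B_*$ is a clock for $B_*+H$, which gives the other claims. ∎

Let $P_0$ and $P_0'$ be the laws of one observation from arm 0. The quantity $1+\chi^2$ is multiplicative over independent observations. By the Cauchy–Schwarz inequality, the total variation distance between the laws of the two full samples is therefore at most
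$$
\tfrac12\big\{e^{n\chi^2(P_0',P_0)}-1\big\}^{1/2},\qquad \chi^2(P_0',P_0)=\int\Big(\frac{dP_0'}{dP_0}-1\Big)^2dP_0 .\tag{A.7}
$$
Below, $u(t)=(t-t_k)/(t_{k+1}-t_k)$ for $t\in I_k$.

### A.5 Proof of Theorem 3.1(a)

Let $M$ attain $A$, with associated $q_2,\dots,q_K$. Put
$$
\eta=\frac1{100(1+x)},\qquad \alpha=(1+\eta)\nu,\qquad \delta=\min\Big\{\frac{A\omega_n}{20},\ \frac{\rho}{800(1+x)^2}\Big\}.
$$
Since $\min(\nu,\rho)\ge\rho/(1+x)$, we have $\delta\le\eta\min(\nu,\rho)/8$.

**Step 1: the design.** For each $k\ge2$, let a mass $(1-\eta)\nu q_k$ have $T^\circ$ uniform on $I_k$. Under $\mu_0$ these participants are never treated. Under $\mu_1$ they have $d_j=1$ with probability $M_{kj}/q_k$ for $j<k$, and $d_j=0$ for $j\ge k$. Their paths are independent of the position of $T^\circ$ in $I_k$. Summed over $k$, their treated mass in $I_j$ under $\mu_1$ is
$$
G_j=(1-\eta)\nu\sum_kM_{kj}\le(1-\eta)\min(\nu R,\rho).
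$$

Everybody else has $T^\circ=\infty$. This remaining mass is at least $3/4$, and we divide it into three groups.

- A *common group* of mass $1/4$ has $\bar d=\bar1$ in both arms.
- A *balancing group* has treated mass $(\alpha-G_j)^+$ in $I_j$ under $\mu_1$, and $(G_j-\alpha)^+$ under $\mu_0$. Within each arm we take these treated sets to be nested.
- All others are never treated.

The balancing group has mass at most $\alpha<1/2$ under $\mu_1$ and at most $1/4$ under $\mu_0$. Hence the division is possible, and $\mu_0(\bar0,\infty)\ge1/4$. By Lemma A.1, $a_k=\alpha$ and $m_{kj}=(1-\eta)\nu M_{kj}$.

**Step 2: an effect that adds no arm difference after $I_1$.** Let $H$ be linear on $I_1$, and let $h_k$ be its increment over $I_k$. On $I_1$ we have $\Phi(t)=\alpha(1-e^{-H(t)})$. On $I_k$ with $k\ge2$,
$$
\Phi(t)-\Phi(t_k)=\alpha_k\big[1-e^{-\{H(t)-H(t_k)\}}\big]-u(t)\lambda_k,
$$
where
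$$
\alpha_k=\nabla_\mu[\mathbf 1\{T^\circ\ge t_{k+1}\}d_ke^{-\Lambda(t_k)}],\qquad
\lambda_k=\mu_1[\mathbf 1\{T^\circ\in I_k\}(1-e^{-\Lambda(t_k)})].
$$
We therefore define $H$ on $I_k$ recursively by
$$
H(t)-H(t_k)=-\log\{1-u(t)\lambda_k/\alpha_k\}.
$$

To see that this is possible, first replace $\Lambda(t_k)$ by $\Lambda(t_k)\wedge\delta$ in $\alpha_k$ and $\lambda_k$. Then $|\alpha_k-\alpha|\le\delta$ and $0\le\lambda_k\le\delta<\alpha_k$. The recursion thus defines a nondecreasing $H$ for every $h_1\ge0$. The value $H(\tau)$ is continuous in $h_1$, vanishes at $h_1=0$, and is at least $h_1$. Choose $h_1$ so that $H(\tau)=\delta$. The truncation is then inactive, and $\Phi$ equals $\epsilon=\alpha(1-e^{-h_1})\le\delta$ from $t_2$ onward.

**Step 3: the size of $\epsilon$.** For $k\ge2$,
$$
h_k\ge\frac{\lambda_k}{\alpha_k}\ge\frac{(1-\delta)(1-\eta)\nu}{\alpha+\delta}\sum_{j<k}M_{kj}h_j\ge(1-4\eta)\sum_{j<k}M_{kj}h_j .
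$$
Iterating gives $\delta=\sum_kh_k\ge h_1\sum_r(1-4\eta)^r\,\mathbf 1^\top M^re_1$. For $r\le6(1+x)$ we have $(1-4\eta)^r\ge3/4$. By (A.2),
$$
\delta\ge\tfrac34(A-\tfrac1{64})h_1\ge\tfrac23Ah_1 .
$$
Hence
$$
\epsilon\le\alpha h_1\le2\nu\delta/A.\tag{A.8}
$$

**Step 4: both laws belong to the class.** Let $B_*$ increase linearly to $\rho/2$ on $I_1$ and stay constant afterwards. Form the twin $\mu'$, giving the moved mass the path $\bar1$. Put $P=P(\mu,B_*+H)$ and $P'=P(\mu',B_*)$. Both have total absolute effect at most $\rho/2+\delta\le\rho$, and Step 1 gives $P\in\mathcal P$.

For $P'$ we use Lemma A.1. The moved mass contributes to neither $a_k'$ nor $m_{kj}'$. The clocks for $H$ change $T^\circ$ with probability at most $\delta$ in each arm, and can only decrease it. Therefore
$$
a_k'\ge\alpha-\delta\ge\nu,\qquad F'(\tau)\le(1-\eta)\rho+\delta\le\rho,\qquad \sum_{k>j}|m_{kj}'|\le G_j+4\delta\le\nu R .
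$$
The last inequality uses $R\ge1/2$. Thus $P'\in\mathcal P$.

The two values of $B(\tau)$ differ by $\delta$. The common group alone gives $F'(\tau)-F(\tau)\ge(1-e^{-\delta})/4\ge\delta/5$.

**Step 5: the two trials are close.** By Lemma A.2, $P_0'$ is obtained from $P_0$ by moving mass $\epsilon$. The mass leaves the atom "never treated, no event", whose probability is at least $1/4$. It arrives on $\{D_1=1,T\in I_1\}$, where its normalized density in $T$ is at most
$$
\frac{h_1}{(1-e^{-h_1})t_2}+\frac{\rho}{2t_2}\le\frac2{t_2}.
$$
On that set, the common group gives $P_0$ a density of at least $\rho e^{-\rho}/(8t_2)\ge\rho/(11t_2)$. By (A.8),
$$
\chi^2(P_0',P_0)\le\epsilon^2\Big(4+\frac{22}\rho\Big)\le\frac{92\nu^2\delta^2}{\rho A^2}\le\frac{0.23}n .
$$
By (A.7), the total variation distance between the samples is below $0.3$. An estimator with error below $\delta/10$, with probability $0.95$ under both laws, would make this distance at least $0.9$. Hence $\mathcal E_n(\theta,\mathcal P)\ge\delta/10$, which proves (a).

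For the last statement of the theorem, note that $n\ge A^2/(\rho\nu^6)$ implies $A\omega_n\le\rho\nu^2\le\rho/(1+x)^2$. ∎

**Remark A.1.** Theorem 3.1 remains true if one also imposes Assumption 4.1 of Li et al., namely that $Z$ and $D_k$ are dependent given $\bar D_{k-1}$ and $T\ge t_k$. Mix $\mu$ and $\mu'$ with a small amount of the design that has $T^\circ=\infty$ and independent $d_k\sim\mathrm{Bernoulli}(1/4+z/2)$. That design has $a_k=1/2$, $m_{kj}=0$ and $F=0$, so the mixtures stay in the class. Conditional independence is a polynomial condition on the mixing weight and fails at weight one. It therefore fails for all sufficiently small positive weights, while the separation and the total variation distance change arbitrarily little.

### A.6 Proof of Theorem 3.2

By Lemma 2.1(c), $\mathcal C_K(\nu,\rho,\kappa)\subseteq\mathcal P_K(\nu,\rho,1+2\kappa/\nu)$. Theorem 3.1(b) then gives $\mathcal E_n\le CA_K(1+2\kappa/\nu,x)\,\omega_n$.

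For the lower bound, repeat Section A.5 with $R=1+\kappa/\nu$, $A=A_K(R,x/2)$ and a matrix attaining this $A$. Keep the formulas for $\eta$, $\alpha$ and $\delta$, and make three changes.

- The common group is never treated, and a mass $\rho/2$ of it has $T^\circ$ uniform on $I_1$.
- The function $B_*$ is zero.
- The moved mass has the path $\bar0$.

Steps 2 and 3 are unchanged. Under both laws, $a_k\ge\nu$, the total absolute effect is at most $\delta$, and
$$
F(\tau)\le\rho/2+(1-\eta)\rho/2+\delta\le\rho .
$$
The treated mass of arm 0 in $I_j$ is at most $(G_j-\alpha)^+\le\kappa$. In particular, nobody in arm 0 is treated if $\kappa=0$. In Step 5 the moved mass now arrives on $\{D_1=0,T\in I_1\}$, where $P_0$ has density $\rho/(2t_2)$, so the same bound on $\chi^2$ holds. For the stated sample sizes we obtain
$$
\mathcal E_n\ge cA_K(1+\kappa/\nu,x/2)\,\omega_n .
$$

Part (a), and part (b) with $\kappa=0$, now follow from Proposition 3.1(b). For $\kappa>0$ we use Proposition 3.1(c). The expansion $R=1+\zeta/2+\zeta^2/3+\cdots$ gives $1-1/R\le\zeta\le2(R-1)$. Together with $ye^{y/2}\le e^y-1\le ye^y$ for $y\ge0$, this yields
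$$
A_K(1+2\kappa/\nu,x)\le2e^3(x+3)\,e^{4\kappa x/\nu},\qquad
A_K(1+\kappa/\nu,x/2)\ge\max\Big\{1,\ \frac x{12}\,e^{\kappa x/(8\nu)}\Big\}.
$$
These bounds prove (b). ∎

### A.7 Proof of Theorem 4.1

**Step 1: a design with treatment discontinuation.** For each $k=1,\dots,K$, let a mass $p$ have $T^\circ$ uniform on $I_k$. These participants have $\bar d=\bar1$ under $\mu_1$ and $\bar d=\bar0$ under $\mu_0$. Everybody else has $T^\circ=\infty$, with the following paths.

- Under $\mu_1$, a mass $\alpha$ has $\bar d=\bar1$.
- Under $\mu_0$, for each $\sigma=1,\dots,K-1$, a mass $p$ is treated in $I_1,\dots,I_\sigma$ and then stops.
- All others are never treated.

Then $a_k=\alpha$, $m_{kj}=p$ and $\mu_0(\bar0,\infty)=1-(2K-1)p\ge\alpha+p$.

**Step 2: an exact solution.** Write $y(t)=1-e^{-H(t)}$ and $y_k=y(t_{k+1})$. For $t\in I_k$,
$$
\Phi(t)=\big[\alpha+p\{1-u(t)\}\big]\,y(t)-p\sum_{j<k}y_j .
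$$
Choose $y_k=\gamma(1+p/\alpha)^{k-K}$ and $\epsilon=\alpha y_1$. Set
$$
y(t)=\frac{\epsilon u(t)}{\alpha+p\{1-u(t)\}}\ \text{ on }I_1,\qquad
y(t)=\frac{\alpha y_k}{\alpha+p\{1-u(t)\}}\ \text{ on }I_k,\ k\ge2 .
$$
This function increases continuously from $0$ to $\gamma$. Since $p\sum_{j<k}y_j=\alpha(y_k-y_1)$, we have $\Phi=\epsilon u$ on $I_1$ and $\Phi=\epsilon$ afterwards.

Form the twin $\mu'$, giving the moved mass the path $\bar0$. Put $P=P(\mu,H)$ and $P'=P(\mu',0)$. Property (a) holds by construction. Lemma A.1 gives $a_k'=\alpha(1-y_k)$ and $F'(\tau)=Kp+\alpha\gamma$, which proves (b).

The moved mass leaves an atom of probability at least $p$. It is spread uniformly over $\{D_1=0,T\in I_1\}$, where $P_0$ is uniform with mass $p$. Hence $\chi^2(P_0',P_0)\le2\epsilon^2/p=\chi$, and (A.7) proves (c).

**Step 3: adding competing events.** It remains to place these laws in the two settings. Extend the construction of Section A.4 by giving each participant two indices $\sigma^0$ and $\sigma^1$, each an interval index or $\infty$. They are independent of $Z$ and the clocks, and are finite only if $T^\circ=\infty$.

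Under a path $\bar d$, let $\sigma=\sigma^{d_1}$, and let the type-1 time be
$$
T^\circ\wedge\min\{X_k:d_k=1,\ k\le\sigma\}.
$$
If this time is infinite and $\sigma$ is finite, let a competing event occur at an independent uniform time in $I_\sigma$.

Outcomes before $t_{k+1}$ still depend on the path only through $d_1,\dots,d_k$, and do not depend on the assignment. On $\{T\ge t_k\}$ we have $\sigma\ge k$. Thus (A.6) and the independence following it remain valid, and Assumption 2.1 holds with the same $B$. When $B\equiv0$, the type-1 time is $T^\circ$ under every path.

In both $\mu$ and $\mu'$, only participants with $T^\circ=\infty$ can remain event-free until a planned stop. We replace each such stop by a competing event.

*Fixed treatment.* Couple the arms so that no participant with $T^\circ=\infty$ is treated in both. For $\mu$ this is possible because $\alpha+(K-1)p\le1-Kp$. For $\mu'$ it is possible because $\alpha(1-\gamma)+(K-1)p\le1-Kp-\alpha\gamma$. If $T^\circ=\infty$ and $\bar d^0$ stops after $I_\sigma$, put $\sigma^1=\sigma$. Let all other indices be infinite. A participant in arm $z$ keeps the treatment $d_1^z$ until an event occurs.

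*One-sided crossover.* Add an initial interval $I_0$ in which treatment equals $Z$, the function $B$ is flat, and no type-1 event occurs. The treatment in $I_0$ now selects the index. If $T^\circ=\infty$ and $\bar d^0$ stops after $I_\sigma$, put $\sigma^0=\sigma$. If $\bar d^1=\bar0$, which implies $T^\circ=\infty$, put $\sigma^1=0$. Let all other indices be infinite. After $I_0$, arm 1 stays treated and arm 0 takes $d_1^0$, until an event occurs. The strength in $I_0$ is one.

In both settings, the law of $(D_k,Y_k)_{1\le k\le K}$ in each arm is unchanged, so (a) and (b) persist. The new data arise from the old by a randomized map that is the same under $P$ and $P'$. It inserts a competing event before each recorded stop. In the crossover setting it also inserts one in $I_0$ for each never-treated participant of arm 1. Such a map cannot increase total variation distance, so (c) persists. ∎

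### A.8 Proof of Proposition 4.1

Use $P(\mu,0)$, with $\mu$ from Step 1 of Section A.7. The matrix $J$ has diagonal entries $\alpha$ and entries $-p$ below the diagonal. By the delta method, $\hat\beta=J^{-1}\xi+o_P(n^{-1/2})$, where $\xi_k=\nabla_n\mathbf 1\{T\in I_k\}$. Thus $\sqrt n\,\hat\beta_1$ has asymptotic variance $2p(1-p)/\alpha^2$.

Put $w^\top=W^\top J^{-1}$. All entries of $J^{-1}$ are nonnegative, so
$$
w_1\ge\big(\min_kW_k\big)\,\mathbf 1^\top J^{-1}e_1=\big(\min_kW_k\big)\,\alpha^{-1}(1+p/\alpha)^{K-1}.
$$
In each arm, the variable $\sum_kw_k\mathbf 1\{T\in I_k\}$ equals $w_1$ on an event of probability $p$. It equals zero on a disjoint event of probability $1-Kp\ge1/2$. Its variance is therefore at least $pw_1^2/2$. Adding the two arms, the asymptotic variance of $\sqrt n\sum_kW_k\hat\beta_k$ is at least $pw_1^2$, which proves the claim. ∎
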